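\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[Which Regressions Must Be Sparse?]{Which Regressions Must Be Sparse? Minimax Rates in Gaussian Linear Models with Many Controls and Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Abstract. Chernozhukov, Hansen and Spindler \cite{CHS} obtain root-$n$ inference in a linear IV model when four coefficient vectors are sparse. We find the cost of relaxing this assumption for well-conditioned Gaussian data with strong instruments. Dimensions are polynomial in $n$, and the number of controls exceeds the squared sparsity by a power of $n$. Let the coefficients on the $p_z$ instruments be unrestricted, with $n^{1+\nu}\le p_z\le n^2$ for a fixed $\nu>0$. Let the regressions of the outcome and the treatment on the controls have at most $s\le n/\log n$ nonzero coefficients. The minimax rate for the structural parameter is then
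\[
\frac{\sqrt{p_z}}{n}+\min\Big\{\sqrt{\frac{p_z}{n}}\,\frac{s\log n}{n},\ \sqrt{\frac{s\log n}{n}}\Big\},
\]
even if no control enters the first stage. In part of this range the error is of first order in the error of the nuisance estimates, and an estimator that makes no use of orthogonal moments is rate optimal. We also give the rate when the instrument coefficients are sparse. With at least $n^{2+\nu}$ controls and $n^{1+\nu}$ instruments, these results settle all sixteen ways of keeping or dropping the four sparsity assumptions.
\end{quote}

\section{Model and Minimax Rates}

We observe $n$ independent copies of $(y,d,x,z)$, where
\begin{equation}\label{model}
y=\alpha_0d+x'\beta_0+\varepsilon,\qquad d=x'\gamma_0+z'\delta_0+u .
\end{equation}
The controls $x\in\mathbb R^{p_x}$ and the instruments $z\in\mathbb R^{p_z}$ are uncorrelated with $\varepsilon$ and $u$. Write the projections on the controls alone as
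\[
y=x'\theta_0+\rho^y,\qquad d=x'\vartheta_0+\rho^d ,
\]
and let $v=\rho^d-u$, which is the residual of $z'\delta_0$ on $x$. Chernozhukov, Hansen and Spindler \cite{CHS,CHS2}, building on \cite{BCCH,BCH}, estimate $\alpha_0$ from the orthogonal moment condition $\E[(\rho^y-\alpha_0\rho^d)v]=0$. They prove root-$n$ normality when $\theta_0,\vartheta_0,\gamma_0,\delta_0$ together have $o(\sqrt n/\log^{3/2}(p_x+p_z))$ nonzero entries. We ask how much of this assumption any method needs.

Fix $M\ge100$. Let $\cP_n$ consist of the centered Gaussian laws of $(y,d,x,z)$ that satisfy (\ref{model}), have all covariance eigenvalues in $[1/M,M]$, and obey
\[
\E[v^2]\ge 1/M,\qquad \|\theta_0\|_0\le s_\theta,\quad \|\vartheta_0\|_0\le s_\vartheta,\quad \|\gamma_0\|_0\le s_\gamma,\quad \|\delta_0\|_0\le s_\delta .
\]
The first inequality says that the instruments are strong. It gives $|\alpha_0|=|\E[yv]|/\E[v^2]\le M$. The sparsity indices are nonnegative integers with $s_\delta\ge1$, and a vector is \emph{unrestricted} if its index equals its dimension. A centered Gaussian law satisfies (\ref{model}) exactly when
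\begin{equation}\label{excl}
\Cov(z,y\mid x)=\alpha_0\Cov(z,d\mid x).
\end{equation}
We measure accuracy by the half-length of the best fixed-length 95\% confidence interval,
\[
R_n=\inf\Big\{\varrho:\ \sup_{P\in\cP_n}P(|\hat\alpha-\alpha_0|>\varrho)\le .05\ \text{ for some estimator }\hat\alpha\Big\}.
\]
Put $r_j=\min\{1,s_j\log n/n\}$ for $j\in\{\theta,\vartheta,\gamma\}$, and
\[
s=\max\{s_\theta,s_\vartheta\},\qquad r=\max\{r_\theta,r_\vartheta\},\qquad N=\min\{n,\,n^2/p_z\}.
\]
For fixed $\nu>0$ and $B<\infty$, we assume throughout that
\begin{equation}\label{dim}
n^{\nu}\min\{s,n\}^2\le p_x\le n^B,\qquad p_z\le n^B .
\end{equation}
All statements are for large $n$, and constants in $\asymp$ and $\lesssim$ depend only on $M,B,\nu$.

Our estimators use a balancing estimate $\hat C(f,g\mid w)$ of the partial covariance $\Cov(f,g\mid w)$, in the manner of \cite{JM14,BFZ}. Split the available data into two halves of size $n_1$. On the first half, compute the Lasso coefficient $\hat b$ of $g$ on $w$ and the average $\tilde m$ of $wf$. On the second half, with data $\mathbf f,\mathbf g,W$, let $q$ be the vector of least Euclidean norm satisfying $\|W'q/n_1-\tilde m\|_\infty\le C_0\sqrt{\log n/n}$. Here $C_0$ is a large constant, and $q=0$ if there is no such vector. Set
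\[
\hat C(f,g\mid w)=(\mathbf f-q)'(\mathbf g-W\hat b)/n_1 .
\]
All ratios below are clipped to $[-M,M]$.

\begin{algorithm}
Split the sample into three equal parts.
(1) On the first, compute Lasso estimates $\hat\theta$ and $\hat\vartheta$.
(2) On the second, compute the average $\hat m$ of $z(d-x'\hat\vartheta)$. Put $a=\hat m/\|\hat m\|$ and $f=z'a$.
(3) On the third, compute either the \emph{orthogonal} estimate $\hat C(f,y\mid x)/\hat C(f,d\mid x)$, or the \emph{plain} IV estimate from regressing $y-x'\hat\theta$ on $d-x'\hat\vartheta$ with instrument $f$.
\end{algorithm}

Our main result says that the better of these two estimates cannot be improved in rate.

\begin{proposition}\label{main}
Assume (\ref{dim}) and let $\delta_0$ be unrestricted. Suppose that $p_z\ge n^{1+\nu}$ or that $s_\gamma\ge s$. Then
\begin{equation}\label{rate}
R_n\asymp\min\Big\{1,\ \frac1{\sqrt N}+\min\Big(r\sqrt{\frac nN},\ \sqrt r\Big)\Big\}.
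\end{equation}
Algorithm 1 attains this rate, with the orthogonal estimate if $r\le N/n$ and the plain estimate otherwise.
\end{proposition}

Two benchmarks are known. With an exogenous treatment, selecting controls costs order $s\log n/n$, the square of the Lasso error; see Cai and Guo \cite{CG}, Javanmard and Montanari \cite{JM18}, and Bradic, Fan and Zhu \cite{BFZ}. The cost is no larger for any known unit-norm linear functional of a sparse regression; see \cite{XH} for a recent treatment. With no controls to select, $N^{-1/2}$ is the familiar rate under many instruments. Compare the consistency thresholds in \cite{CS,MS} and the estimator for dense first stages in \cite{HK}.

Proposition \ref{main} shows that the two costs do not simply add. The cost of selection is multiplied by $\sqrt{n/N}$ until it reaches the Lasso error itself. In particular, under the conditions of the proposition,
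\[
R_n\asymp\sqrt{s\log n/n}\qquad\text{when}\qquad \max\{N,n/N\}\le s\log n\le n .
\]
In this range no estimator is insensitive to selection mistakes to first order, although the instruments are strong and an orthogonal moment exists. For example, take $p_x=n^2$, $p_z\asymp n^{3/2}$ and $s_\theta=s_\vartheta=s_\gamma\asymp n^{3/4}/\log n$. Both benchmarks are $n^{-1/4}$, whereas $R_n\asymp n^{-1/8}$.

The proposition also shows how far the square-root sparsity condition can be relaxed. Under its conditions, and with $p_z=o(n^2)$, the controls leave the rate $N^{-1/2}$ unchanged if and only if $s\log n=O(\max\{\sqrt n,\,p_z/n\})$.

The rate (\ref{rate}) does not involve $s_\gamma$. When $p_z\ge n^{1+\nu}$, even the knowledge that $\gamma_0=0$ does not improve it. Matters are different when $\delta_0$ is sparse or has low dimension.

\begin{proposition}\label{second}
Assume (\ref{dim}). Suppose that $s_\delta\le\sqrt n/\log n$ or that $p_z\le n/2$. Then
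\[
R_n\asymp n^{-1/2}+r_\vartheta+\min\{r_\theta,r_\gamma\}.
\]
\end{proposition}

The minimum is an IV counterpart of the trade-off between two sparsity indices in \cite{JM18,BFZ}, and the upper bound adapts their ideas. Substitution in the two propositions gives the following classification.

\begin{corollary}
Let $n^{2+\nu}\le p_x\le n^B$ and $n^{1+\nu}\le p_z\le n^B$. Let each of $\theta_0,\vartheta_0,\gamma_0,\delta_0$ be either unrestricted or sparse, where sparse means an index of at most $\sqrt n/\log n$.
\begin{enumerate}
\item If $\vartheta_0$, $\delta_0$ and at least one of $\theta_0,\gamma_0$ are sparse, then $R_n\asymp n^{-1/2}$.
\item If $\theta_0$ and $\vartheta_0$ are sparse and $\delta_0$ is unrestricted, then $R_n\asymp\min\{1,\sqrt{p_z}/n\}$.
\item In the other eleven cases $R_n\asymp1$, so no estimator is uniformly consistent.
\end{enumerate}
\end{corollary}

The next two sections construct the examples behind the lower bounds. The appendix contains the proofs.

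\section{One-Factor Example}\label{one}

Both examples conceal a latent variable among the controls. Fix an integer $1\le k\le\min\{s,n\}$. Let $T$ be a uniformly random $k$-subset of $\{1,\dots,p_x\}$, let $b=1_T/\sqrt k$, and let $X^0$ be an $n\times p_x$ standard Gaussian matrix. Draw $T$ and $X^0$ independently of each other and of everything else. Given $\xi\in\mathbb R^n$, we say that the matrix of controls
\[
X=\xi b'+X^0(I-bb')
\]
\emph{carries} $\xi$. In our examples $\xi_i$ is standard normal. Controlling for $x_i$ is then the same as controlling for $\xi_i=x_i'b$, and $\theta_0,\vartheta_0,\gamma_0$ are multiples of the $k$-sparse vector $b$.

\begin{lemma}\label{hide}
Assume (\ref{dim}). If $\xi$ has any law $Q$ on $\mathbb R^n$ and $X$ carries $\xi$, then
\[
\TV(X,X^0)\le\frac{4\,\KL(Q\,\|\,\cN(0,I_n))}{\nu k\log n}+o(1),
\]
where the $o(1)$ term depends only on $n$ and $\nu$.
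\end{lemma}

Here $\TV$ is the total variation distance between laws and $\KL$ is the Kullback--Leibler divergence. Random supports are the usual source of lower bounds under sparsity, as in \cite{CG}. We need the lemma for a general $Q$ because we apply it to the conditional law of $\xi$ given the remaining data $D=(y_i,d_i,z_i)_{i\le n}$.

For a small constant $c>0$, put
\begin{equation}\label{tl}
t=c\min\Big\{1,\sqrt{\frac{k\log n}{n}}\Big\},\qquad
\lambda=2c\min\Big\{1,\sqrt{\frac{k\log n}{N}}\Big\}.
\end{equation}
Then $t\le\lambda$ and
\begin{equation}\label{budget}
nt^2+N\lambda^2\le5c^2k\log n .
\end{equation}
Let $g_i,h_i,\xi_i$ be jointly Gaussian and standard normal, with $\Cov(h_i,\xi_i)=t$ and $g_i$ independent of $(h_i,\xi_i)$. With independent noise $e_i\sim\cN(0,I_{p_z})$, set
\[
z_i=U(g_i+\lambda\xi_i)+e_i .
\]
There are two versions. In the \emph{single-instrument} version, $U$ is the first coordinate vector and $N$ is replaced by $n$. In the \emph{diffuse} version, which we use only for $p_z>n$, the vector $U$ is drawn once from $\cN(0,I_{p_z}/p_z)$.

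We define $(d_i,y_i)$ in either of the two ways below. Every covariance with $z_i$ in (\ref{excl}) is a multiple of $U$. The model therefore holds both when $X=X^0$ and when $X$ carries $\xi$, but with different values of $\alpha_0$.
\[
\begin{array}{c|c|c|c|c}
\text{design}&(d_i,y_i)&\alpha_0\text{ if }X=X^0&\alpha_0\text{ if }X\text{ carries }\xi&\text{zero in both cases}\\ \hline
\mathrm A&(g_i,\ h_i)&\lambda t&0&\vartheta_0\\
\mathrm B&(g_i+h_i,\ g_i)&1/(1+\lambda t)&1&\theta_0
\end{array}
\]
In the single-instrument version of design B we also have $\gamma_0=0$. Indeed $\lambda=2t$ there, so $d_i-z_{i1}/2$ is uncorrelated with both $z_i$ and $\xi_i$.

\begin{lemma}\label{onelemma}
For sufficiently small $c$, in both versions and both designs, $\TV((D,X),(D,X^0))\le1/4$ when $X$ carries $\xi$.
\end{lemma}

An omitted variable bias of order $\lambda t$ thus cannot be detected reliably. The factor $t$ measures the link between the hidden control and $(d,y)$, and it is limited by the sample size $n$. The factor $\lambda$ measures the link with the instruments. When the direction $U$ is unknown, it is limited only by the smaller number $N$. In design A we have $\|\gamma_0\|\asymp\lambda$ when $X$ carries $\xi$. So for $k\log n\ge N$, a sparse $\gamma_0$ whose norm is bounded away from zero cannot be told from $\gamma_0=0$.

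\section{Chain Example}\label{chain}

The diffuse version above has $\gamma_0\ne0$, and concealing a control is no longer enough once this is excluded. For instance, if $\gamma_0=\vartheta_0=0$, then $\alpha_0$ is the population 2SLS coefficient computed without controls. It is determined by the law of $(y,d,z)$. Omitted controls then act like the direct effects in \cite{KCFGI}, which are orthogonal to the first stage.

The 2SLS coefficient involves $\Var(z)^{-1}$, however. Verzelen and Gassiat \cite{VG} and Kong and Valiant \cite{KV} showed that an unknown covariance prevents estimation of explained variance when the dimension is much larger than $n$. We borrow their idea of matching low-order moments, and connect $d$ to $y$ by a long chain of unknown instrument directions.

Suppose $p_z\ge n^{1+\nu}$. Put $\kappa=\sqrt{n/p_z}$, so that $N=n\kappa^2$. Fix an integer $J>\max\{1,2/\nu\}$, so that $n\kappa^J\to0$. Take $t,\lambda$ from (\ref{tl}), and let $\Delta=\lambda t$ and $\sigma\in\{-1,1\}$. Let $S$ be the symmetric tridiagonal matrix indexed by $(d,1,\dots,J,y)$ with unit diagonal and successive off-diagonal entries
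\[
\tfrac14,\ \dots,\ \tfrac14,\ \sigma\Delta .
\]
Its eigenvalues lie in $[1/2,3/2]$. For a $J\times J$ matrix $A$, write $[A]=0\oplus A\oplus0$. For symmetric $H$ near $I_J$, define
\begin{equation}\label{series}
S(H)=\big(S^{-1}+[H^{-1}-I]\big)^{-1}=\sum_{j\ge0}(-1)^jS\big([H^{-1}-I]S\big)^j .
\end{equation}

Now let $U$ be a $p_z\times J$ matrix such that $H=U'U$ satisfies $\|H-I\|\le\kappa$. Put $F=U'z$ and $\omega=(d,F',y)'$. Let $\omega\sim\cN(0,S(H))$, and let the component of $z$ orthogonal to the columns of $U$ be an independent standard Gaussian. The density of $(d,y,z)$ is
\begin{equation}\label{dens}
\frac1{K(H)}\exp\Big\{-\tfrac12\|z\|^2-\tfrac12\,\omega'(S^{-1}-[I])\,\omega\Big\}.
\end{equation}
Changing $\sigma$ only changes the sign of $y$, so the constant $K(H)$ does not depend on $\sigma$. Let $\Gamma$ be the law of a $p_z\times J$ matrix with independent $\cN(0,1/p_z)$ entries. We draw $U$ from the prior proportional to
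\begin{equation}\label{prior}
K(H)^n\,1\{\|H-I\|\le\kappa\}\,\Gamma(dU).
\end{equation}
The factor $K(H)^n$ cancels the normalizing constant of the likelihood and leaves a Gaussian integral.

It remains to add a control that makes the instruments valid. Write
\[
m_d=\Cov(F,d),\quad m_y=\Cov(F,y),\quad \tau_H^2=\langle m_d,m_d\rangle,\quad \alpha^*=\langle m_y,m_d\rangle/\tau_H^2,
\]
where $\langle m_1,m_2\rangle=m_1'\Var(F)^{-1}m_2$. Let $\xi$ be standard normal, jointly Gaussian with $\omega$, and independent of the orthogonal component of $z$. We specify $c_H=\Cov(\omega,\xi)=(c_d,c_F',c_y)'$ in one of two ways, and let $X$ carry $\xi$.
\[
\begin{array}{c|c|c|c|c}
\text{design}&\text{outcome}&\alpha_0&(c_d,c_y)&c_F\\ \hline
\mathrm A&y&\alpha^*&(0,t)&(m_y-\alpha_0m_d)/t\\
\mathrm B&y+d&(1+\alpha^*)/(1-t^2/\tau_H^2)&(t,-t)&((\alpha_0-1)m_d-m_y)/(\alpha_0t)
\end{array}
\]
Condition (\ref{excl}) reads $m_y-tc_F=\alpha_0m_d$ in design A and $m_y+m_d=\alpha_0(m_d-tc_F)$ in design B, and both identities hold. In both designs $\Cov(d,\xi\mid z)=c_d-\langle m_d,c_F\rangle=0$, so $\gamma_0=0$. Moreover $\vartheta_0=0$ in design A and $\theta_0=0$ in design B.

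\begin{lemma}\label{chainlemma}
For sufficiently small $c$, the following hold in both designs.
\begin{enumerate}
\item The construction is well defined. Every value of $\alpha_0$ under $\sigma=1$ differs from every value under $\sigma=-1$ by at least $c_J\lambda t$, where $c_J>0$ depends only on $J$.
\item The laws of $(D,X)$ under $\sigma=1$ and $\sigma=-1$, averaged over $U$ and $T$, are within $1/4$ in total variation.
\end{enumerate}
\end{lemma}

\section{Conclusion}

The four sparsity assumptions of \cite{CHS} play different roles. In the Gaussian setting of Corollary 1, root-$n$ estimation survives dropping the assumption on $\theta_0$ or the one on $\gamma_0$, but not both. It survives neither dropping the assumption on $\vartheta_0$ nor dropping the one on $\delta_0$. Sparsity of $\delta_0$ helps to find a good instrument, and it also keeps the cost of selecting controls at second order. Without it, that cost can be of first order for every estimator.

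The lower bounds extend to every larger model, including models with heteroscedasticity. The upper bounds are proved only for Gaussian data, and their tuning uses the constants and indices that define $\cP_n$. We have not determined the rate for weak instruments or when (\ref{dim}) fails. For $p_z>n/2$, we also leave open the range $\sqrt n/\log n<s_\delta<p_z$, and the case of unrestricted $\delta_0$ with $p_z=n^{1+o(1)}$ and $s_\gamma<s$.

\appendix

\section{Upper Bounds}

In this appendix, $O_P$ bounds and the phrase ``with high probability'' are uniform over the laws considered. Since $|\alpha_0|\le M$, we may assume that the rate to be proved is below a small constant.

We use the following standard fact, which combines \cite{BRT} with the restricted eigenvalue bound of \cite{RWY}. Let $g=w'b_0+e$, where $w$ and $e$ are independent centered Gaussians, $\Var(e)\le M$, the eigenvalues of $\Var(w)$ lie in $[1/M,M]$, and $\dim w\le2n^B$. Let $\|b_0\|_0\le k$, with $k\log n/n$ below a small constant. From a sample of size of order $n$, the Lasso with penalty a large multiple of $\sqrt{\log n/n}$ satisfies, with probability tending to one,
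\begin{equation}\label{lasso}
\|\hat b-b_0\|_1\lesssim k\sqrt{\log n/n},\qquad \|\hat b-b_0\|\lesssim\sqrt{k\log n/n}.
\end{equation}

\begin{lemma}\label{bal}
In this setting, let $f$ be centered and jointly Gaussian with $(g,w)$, with $\Var(f)\le M$. Then $\hat C(f,g\mid w)=\E[fe]+O_P(n^{-1/2}+k\log n/n)$.
\end{lemma}

\begin{proof}
By Bernstein's inequality and a union bound, both $\tilde m$ and $W'\mathbf f/n_1$ are within $\frac12C_0\sqrt{\log n/n}$ of $\E[wf]$ in the maximum norm, with high probability. Then $\mathbf f$ is feasible in the problem that defines $q$. Hence $\|q\|\le\|\mathbf f\|=O_P(\sqrt n)$ and $\|W'(\mathbf f-q)/n_1\|_\infty\lesssim\sqrt{\log n/n}$. Write
\[
\hat C=\mathbf f'\mathbf e/n_1-q'\mathbf e/n_1+(\mathbf f-q)'W(b_0-\hat b)/n_1 .
\]
The first term is $\E[fe]+O_P(n^{-1/2})$. The vector $q$ depends only on $W$ and the first half of the data, so it is independent of $\mathbf e$, and the second term is $O_P(n^{-1/2})$. The third term is $O_P(k\log n/n)$ by (\ref{lasso}).
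\end{proof}

We also use an elementary bound. If $A_1=\alpha_0A_2$ and $A_2>0$, the clipped ratio $\hat\alpha$ of $\hat A_1$ to $\hat A_2$ satisfies
\begin{equation}\label{ratio}
|\hat\alpha-\alpha_0|\le4M\big(|\hat A_1-A_1|+|\hat A_2-A_2|\big)/A_2 .
\end{equation}
To check it, treat the cases $|\hat A_2-A_2|\le A_2/2$ and $|\hat A_2-A_2|>A_2/2$ separately.

\subsection*{Upper bound in Proposition \ref{main}}
Let $m=\E[z\rho^d]=\Var(z\mid x)\delta_0$. Then $1/M\le\|m\|\le M$ and $\E[z\rho^y]=\alpha_0m$. Condition on the first part of the sample, on the event that (\ref{lasso}) holds for both fits. The vectors
\[
b_y=\E[zx'](\theta_0-\hat\theta),\qquad b_d=\E[zx'](\vartheta_0-\hat\vartheta)
\]
are then fixed and have norm $O(\sqrt r)$. We have $\hat m=m+b_d+\eta$, where $\eta$ is centered and $\|\Var(\eta)\|\lesssim1/n$. Since $r$ is small, $\hat m'm\ge\|m\|^2/2$ with high probability. Also
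\[
\|\hat m\|=O_P\big(\sqrt{1+p_z/n}\big)=O_P\big(\sqrt{n/N}\big),\qquad |\hat m'b_y|+|\hat m'b_d|=O_P(\sqrt r).
\]
It follows that $a'm>0$ with high probability, and that
\begin{equation}\label{am}
\frac1{a'm}=O_P\big(\sqrt{n/N}\big),\qquad \frac{|a'b_y|+|a'b_d|}{a'm}=O_P(\sqrt r).
\end{equation}

Now condition on the second part as well. By Lemma \ref{bal}, the numerator and denominator of the orthogonal estimate are within $O_P(n^{-1/2}+r)$ of $\alpha_0a'm$ and $a'm$. By (\ref{ratio}) and (\ref{am}), its error is $O_P(N^{-1/2}+r\sqrt{n/N})$.

The sample averages in the plain estimate are $\alpha_0a'm+a'b_y+O_P(n^{-1/2})$ and $a'm+a'b_d+O_P(n^{-1/2})$. Its error is therefore $O_P(N^{-1/2}+\sqrt r)$. \qed

\subsection*{Upper bound in Proposition \ref{second}}
Suppose first that $r_\theta\le r_\gamma$, so that the target rate is $n^{-1/2}+r$. If $p_z\le n/2$, then $N=n$ and the preceding proof applies. If $s_\delta\le\sqrt n/\log n$, modify step (2) by letting $a$ maximize $a'\hat m$ over $s_\delta$-sparse unit vectors. We have $\delta_0'm/\|\delta_0\|=\E[v^2]/\|\delta_0\|\ge1/M$. With high probability $\|\eta\|_\infty\lesssim\sqrt{\log n/n}$, and then
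\[
a'm\ge1/M-2\|b_d\|-2\sqrt{s_\delta}\,\|\eta\|_\infty\ge1/(2M).
\]
So the orthogonal estimate has error $O_P(n^{-1/2}+r)$.

Suppose next that $r_\gamma<r_\theta$. Because $v=\rho^d-u$,
\[
\E[y\rho^d]-\E[yu]=\alpha_0\E[v^2],\qquad \E[d\rho^d]-\E[du]=\E[v^2].
\]
Apply Lemma \ref{bal} with $g=d$ and $f\in\{y,d\}$. Taking $w=x$ estimates $\E[y\rho^d]$ and $\E[d\rho^d]$ with error $O_P(n^{-1/2}+r_\vartheta)$. If $s_\delta\le\sqrt n/\log n$, taking $w=(x',z')'$ estimates $\E[yu]$ and $\E[du]$ with error $O_P(n^{-1/2}+r_\gamma)$.

If instead $p_z\le n/2$, let $Z$ be the matrix of instruments. Multiply the data on $(y,d,x)$ by an $(n-p_z)\times n$ matrix, chosen as a function of $Z$, whose rows are orthonormal and orthogonal to the columns of $Z$. This yields $n-p_z$ independent draws of the residual of $(y,d,x)$ on $z$. Their covariance eigenvalues lie in $[1/M,M]$, and in these draws the regression of $d$ on $x$ has coefficient $\gamma_0$ and error $u$. Lemma \ref{bal} again estimates $\E[yu]$ and $\E[du]$ with error $O_P(n^{-1/2}+r_\gamma)$. In either case (\ref{ratio}) completes the proof. \qed

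\section{Lower Bounds}

Constants denoted by $C$, or implicit in $O(\cdot)$, may depend on $\nu$ and $J$. They do not depend on the small constant $c$ in (\ref{tl}).

\subsection*{Proof of Lemma \ref{hide}}
We use Nelson's hypercontractive inequality \cite{Nelson}. If $V,\tilde V\sim\cN(0,I_n)$ are jointly Gaussian with $\E[V\tilde V']=\rho I_n$ and $0\le\rho\le1$, then for every $f\ge0$,
\[
\E[f(V)f(\tilde V)]\le\big(\E[f(V)^{1+\rho}]\big)^{2/(1+\rho)} .
\]

We may assume that $\mathcal K=\KL(Q\,\|\,\cN(0,I_n))$ is finite. Let $\varphi$ be the density of $Q$ relative to $\cN(0,I_n)$. Since $X^0b$ and $X^0(I-bb')$ are independent for each $b$, the likelihood ratio of $X$ to $X^0$, evaluated at $X^0$, is $\Lambda=\E_b[\varphi(X^0b)]$.

Put $A=\nu k\log n/4$, $\bar\varphi=\varphi\,1\{\varphi\le e^A\}$ and $\bar\Lambda=\E_b[\bar\varphi(X^0b)]$. The negative part of $\log\varphi$ has $Q$-mean at most $1$, so Markov's inequality gives
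\[
1-\E[\bar\Lambda]=Q(\log\varphi>A)\le(\mathcal K+1)/A .
\]

Take two independent supports $T,\tilde T$, and let $j=|T\cap\tilde T|$. The vectors $X^0b$ and $X^0\tilde b$ have correlation $\rho=j/k$. They are independent if $j=0$. Since $\E[\bar\varphi(V)^{1+\rho}]\le e^{A\rho}$, Nelson's inequality gives
\[
\E[\bar\varphi(X^0b)\bar\varphi(X^0\tilde b)\mid T,\tilde T]\le e^{2A\rho}=n^{\nu j/2}.
\]
By (\ref{dim}), an overlap of size $j$ has probability at most $\binom kj(k/p_x)^j\le n^{-\nu j}$. Hence $\Var(\bar\Lambda)\le\sum_{j\ge1}n^{-\nu j/2}=o(1)$. Finally,
\[
\TV(X,X^0)=\E[(1-\Lambda)_+]\le\E[(1-\bar\Lambda)_+]\le(\mathcal K+1)/A+\Var(\bar\Lambda)^{1/2},
\]
and $1/A\le4/(\nu\log n)$. \qed

\subsection*{Proof of Lemma \ref{onelemma}}
For a fixed $f\in\mathbb R^n$, let $L_f$ be the law of the matrix with rows $f_iU'+e_i'$. In the single-instrument version, $\KL(L_f\|L_g)=\|f-g\|^2/2$.

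In the diffuse version the columns are independent $\cN(0,I_n+ff'/p_z)$ vectors. For $\Sigma_0,\Sigma_1\succeq I$, the sum of the two divergences between $\cN(0,\Sigma_0)$ and $\cN(0,\Sigma_1)$ is
\[
\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big)\le\tfrac12\|\Sigma_1-\Sigma_0\|_{\mathrm F}^2 .
\]
Therefore $\KL(L_f\|L_g)\le\|f-g\|^2(\|f\|+\|g\|)^2/(2p_z)$. For independent $g,\xi\sim\cN(0,I_n)$ and any $0\le\lambda\le1$, both versions thus satisfy
\begin{equation}\label{kl}
\E[\KL(L_{g+\lambda\xi}\,\|\,L_g)]\le CN\lambda^2 .
\end{equation}

The data $D$ are equivalent to $(g,h,Z)$, and $\xi\sim\cN(0,I_n)$. Let $Q_D$ be the law of $\xi$ given $D$, and let $\mathrm I$ denote mutual information. The chain rule, (\ref{kl}) and (\ref{budget}) give
\begin{align*}
\E[\KL(Q_D\,\|\,\cN(0,I_n))]&=\mathrm I(\xi;g,h)+\mathrm I(\xi;Z\mid g,h)\\
&\le-\tfrac n2\log(1-t^2)+\E[\KL(L_{g+\lambda\xi}\,\|\,L_g)]\le Cc^2k\log n .
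\end{align*}
Apply Lemma \ref{hide} conditionally on $D$ and average. The total variation distance is at most $Cc^2+o(1)$. \qed

\subsection*{Proof of Lemma \ref{chainlemma}}

\emph{Step 1: the parameters.}
Let $\|H-I\|\le\kappa$. By (\ref{series}), $S(H)=S+O(\kappa)$. The last column of $[H^{-1}-I]S$ has norm $O(\kappa\Delta)$. Write $\mathsf e_j$ for the coordinate vectors of $\mathbb R^J$ and $S_0$ for the middle block of $S$. Then
\[
m_d=\mathsf e_1/4+O(\kappa),\qquad m_y/\Delta=\sigma\mathsf e_J+O(\kappa),\qquad \Var(F)=S_0+O(\kappa).
\]
Hence $\tau_H^2=\tau_I^2+O(\kappa)$, with $\tau_I^2=(S_0^{-1})_{11}/16\ge1/16$, and
\[
\alpha^*/\Delta=\sigma a_J+O(\kappa),\qquad a_J=4(S_0^{-1})_{J1}/(S_0^{-1})_{11}.
\]
The cofactor formula gives $(S_0^{-1})_{J1}=(-1/4)^{J-1}/\det S_0$, so $a_J\ne0$. This proves the separation in design A. In design B, since $t^2\le\Delta$,
\[
\alpha_0=\frac{1+\sigma a_J\Delta}{1-t^2/\tau_I^2}+O(\kappa\Delta),
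\]
and the separation follows as well.

The same formulas show that $\alpha_0/\Delta$ in design A, and $(\alpha_0-1)/\Delta$ in design B, are bounded and within $O(\kappa)$ of their values at $H=I$. Since $\Delta/t=\lambda$, we get $\|c_H\|\le C\lambda$ and $\|c_H-c_I\|\le C\lambda\kappa$. So the covariance matrix of $(\omega,\xi)$ is positive definite for small $c$. We may write
\begin{equation}\label{xi}
\xi_i=\ell_H'\omega_i+\varsigma_He_i,\qquad \ell_H=S(H)^{-1}c_H,\qquad \varsigma_H^2=1-c_H'\ell_H\ge1/2,
\end{equation}
where the $e_i$ are now independent standard normal scalars, and
\begin{equation}\label{lip}
\|\ell_H\|\le C\lambda,\qquad \|\ell_H-\ell_I\|+|\varsigma_H^2-\varsigma_I^2|\le C\lambda\kappa .
\end{equation}

\emph{Step 2: a typical event.}
Replacing $y$ by $y+d$ is an invertible change of the data, so we work with $D=(y_i,d_i,z_i)_{i\le n}$ in both designs. Put $G=ZZ'/p_z$ and $\pi_i=(d_i,y_i)'$, and define
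\[
\mathcal E=\Big\{\|G-I_n\|\le4\kappa,\ \ \sum_i\|\pi_i\|^2\le4n\Big\}.
\]
Let $\mathbf F=ZU$. Given $U$, the matrix $ZZ'$ is the sum of $\mathbf FH^{-1}\mathbf F'$, whose norm is $O_P(n)$, and the Gram matrix of an $n\times(p_z-J)$ standard Gaussian matrix. The singular values of the latter matrix lie within $\frac32\sqrt n$ of $\sqrt{p_z-J}$ with probability tending to one. Hence $P(\mathcal E)\to1$, uniformly in $U$ and $\sigma$.

\emph{Step 3: the data $D$ do not reveal $\sigma$.}
By (\ref{dens}) and (\ref{prior}), the marginal density of $D$ is
\begin{equation}\label{marg}
C_n\,e^{-\|Z\|_{\mathrm F}^2/2}\int1\{\|H-I\|\le\kappa\}\exp\Big\{-\tfrac12\sum_i\omega_i'(S^{-1}-[I])\,\omega_i\Big\}\,\Gamma(dU),
\end{equation}
where $C_n$ does not depend on $\sigma$. Fix $D\in\mathcal E$. Let $\Lambda_\sigma$ be the integral with the indicator removed, and let $\Gamma_D$ be the corresponding normalized measure on $U$. We compute both.

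Under $\Gamma$, the columns of $\mathbf F$ are independent $\cN(0,G)$ vectors. They are independent of the projection $U_\perp$ of $U$ on the kernel of $Z$. Rotate the $n$ observations to an eigenbasis of $G$, with eigenvalues $\mu_i$, and mark rotated variables with a bar. The sum in (\ref{marg}) is unchanged, and the rows $\bar F_i$ are independent $\cN(0,\mu_iI_J)$ vectors under $\Gamma$. Multiplying by their densities turns the $i$th factor of the integrand into a multiple of
\[
\exp\{-\tfrac12\,\bar\omega_i'S(\mu_iI)^{-1}\bar\omega_i\}.
\]
Thus under $\Gamma_D$ the $\bar F_i$ are independent, and $\bar F_i$ has the law of $F$ given $(d,y)'=\bar\pi_i$ under $\cN(0,S(\mu_iI))$. The law of $U_\perp$ is unchanged. Moreover
\[
\Lambda_\sigma=\prod_iK_0(\mu_i)\exp\{-\tfrac12\,\bar\pi_i'\Psi_\sigma(\mu_i)^{-1}\bar\pi_i\},
\]
where $\Psi_\sigma(\mu)$ is the $2\times2$ block of $S(\mu I)$ for $(d,y)$, and $K_0$ does not depend on $\sigma$.

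Changing $\sigma$ changes only the sign of the off-diagonal entry of $\Psi_\sigma$. Since $S$ is tridiagonal, the $(d,y)$ entry of $S([I]S)^j$ vanishes for $j<J$. By (\ref{series}), the off-diagonal entry of $\Psi_\sigma(\mu_i)$ is therefore $O(\kappa^J)$. It follows that
\[
|\log(\Lambda_1/\Lambda_{-1})|\le Cn\kappa^J\to0 .
\]

To restore the indicator, write $H=\mathbf F'(ZZ')^{-1}\mathbf F+U_\perp'U_\perp$. Under $\Gamma_D$ we have $\E\|\mathbf F\|_{\mathrm F}^2\le Cn$, and $p_zU_\perp'U_\perp$ is a $J\times J$ Wishart matrix with $p_z-n$ degrees of freedom. So $\E\|H-I\|\le C(\kappa^2+p_z^{-1/2})$. By Markov's inequality,
\begin{equation}\label{trunc}
\Gamma_D(\|H-I\|>\kappa)\le C(\kappa+n^{-1/2})\to0 .
\end{equation}
The ratio of the two densities (\ref{marg}) therefore tends to one uniformly on $\mathcal E$. By Step 2, the two laws of $D$ are within $o(1)$ in total variation.

\emph{Step 4: the data $D$ say little about $\xi$.}
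Fix $\sigma$ and $D\in\mathcal E$. The law $Q_D$ of $\xi$ given $D$ is obtained by drawing $U$ from $\Gamma_D$ conditioned on $\|H-I\|\le\kappa$, and then applying (\ref{xi}). Define $\tilde Q_D$ in the same way but without the conditioning, using $(\ell_I,\varsigma_I)$ in place of $(\ell_H,\varsigma_H)$ whenever $\|H-I\|>\kappa$. By (\ref{trunc}), $\TV(Q_D,\tilde Q_D)=o(1)$ uniformly on $\mathcal E$. With this convention (\ref{lip}) holds for every $U$.

We bound the divergence of $\tilde Q_D$ from $\cN(0,I_n)$ in the rotated coordinates, which leave it unchanged. Under $\Gamma_D$,
\[
\bar\omega_i=A_1(\mu_i)\bar\pi_i+A_2(\mu_i)\zeta_i ,
\]
where the $\zeta_i\sim\cN(0,I_J)$ are independent and are functions of $U$. Here $A_1(\mu)$ is the regression matrix of $\omega$ on $(d,y)$ under $S(\mu I)$. The matrix $A_2(\mu)$ has zero first and last rows, and its middle block is the square root of $\Var(F\mid d,y)$ under $S(\mu I)$. Both matrices are bounded and Lipschitz near $\mu=1$.

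Since $\Psi_\sigma(1)=I_2$, we have $\ell_I'A_1(1)=(c_d,c_y)$, a vector of norm at most $\sqrt2\,t$. Decomposing $\Var(\xi)=1$ at $H=I$ gives
\[
1=\|A_2(1)'\ell_I\|^2+\varsigma_*^2,\qquad\text{where }\ \varsigma_*^2=\varsigma_I^2+c_d^2+c_y^2 .
\]
So the variables $\xi_i^*=\ell_I'A_2(1)\zeta_i+\varsigma_*e_i$ are independent and standard normal.

Given $U$, both $\bar\xi$ and $\xi^*$ are spherical Gaussian vectors with variances in $[1/2,1]$. By (\ref{lip}) and $|\mu_i-1|\le4\kappa$, their variances differ by at most $C(t+\lambda\kappa)$, and their $i$th means differ by
\[
|\ell_H'\bar\omega_i-\ell_I'A_2(1)\zeta_i|\le C(t+\lambda\kappa)(\|\bar\pi_i\|+\|\zeta_i\|).
\]
Average the divergence between these two Gaussian laws over $U$. Joint convexity of $\KL$, the definition of $\mathcal E$ and (\ref{budget}) give
\[
\KL(\tilde Q_D\,\|\,\cN(0,I_n))\le Cn(t^2+\lambda^2\kappa^2)=C(nt^2+N\lambda^2)\le Cc^2k\log n .
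\]

\emph{Step 5: conclusion.}
Apply Lemma \ref{hide} to $\tilde Q_D$ for each $D\in\mathcal E$. By Steps 2 and 4, $\TV((D,X),(D,X^0))\le Cc^2+o(1)$ under either sign. By Step 3, the laws of $(D,X^0)$ under the two signs are within $o(1)$ of each other. The triangle inequality proves part (2). \qed

\subsection*{Lower bounds in Propositions \ref{main} and \ref{second}}
We use Le Cam's method. Suppose that two priors each give probability $1-o(1)$ to $\cP_n$, that their values of $\alpha_0$ are more than $2\varrho$ apart, and that the resulting laws of the data are within $1/4$ in total variation. Then $R_n\ge\varrho$. Otherwise some estimator would yield a test whose two error probabilities sum to at most $.1+o(1)$, whereas that sum is at least $3/4$.

Our examples meet the eigenvalue and strength conditions of $\cP_n$. Consider first $t=\lambda=0$, with $\|U\|=1$ in Section \ref{one} and $H=I$ in Section \ref{chain}. All covariance eigenvalues then lie in $[1/8,8]$, and $\E[v^2]$ equals $1/2$ or $\tau_I^2\ge1/16$, respectively. The actual eigenvalues and values of $\E[v^2]$ differ from these by $O(c)+o(1)$, with prior probability tending to one. Since $M\ge100$, a small $c$ suffices.

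\emph{The variance term.} Let $X=X^0$, let $d_i$ and $y_i$ be independent standard normal variables, and let $z_i=U(d_i+\alpha y_i)+e_i$, with $U$ and $e_i$ as in Section \ref{one}. Then $\alpha_0=\alpha$ and $\theta_0=\vartheta_0=\gamma_0=0$. Compare $\alpha=0$ with $\alpha=c\min\{1,N^{-1/2}\}$. Membership in $\cP_n$ follows as above. By (\ref{kl}) and Pinsker's inequality, the two laws of the data are within $1/4$ for small $c$.

The single-instrument version has $\|\delta_0\|_0=1$ and gives $R_n\gtrsim n^{-1/2}$ in all cases. If $\delta_0$ is unrestricted and $p_z>n$, the diffuse version gives $R_n\gtrsim\min\{1,N^{-1/2}\}$.

\emph{The selection term in Proposition \ref{main}.} There is nothing to prove if $s=0$. Otherwise take $k=\min\{s,n\}$, so that
\[
\lambda t=2c^2\min\{r\sqrt{n/N},\ \sqrt r\}.
\]
Use design A if $s=s_\theta$ and design B otherwise. If $s_\gamma\ge s$, apply Lemma \ref{onelemma}, in the single-instrument version for $p_z\le n$ and in the diffuse version for $p_z>n$. If $p_z\ge n^{1+\nu}$, apply Lemma \ref{chainlemma}, which allows any $s_\gamma\ge0$. In each case the sparsity constraints hold, and $R_n\gtrsim\lambda t$.

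\emph{The selection terms in Proposition \ref{second}.} Apply Lemma \ref{onelemma} in the single-instrument version, where $\|\delta_0\|_0=1$ and $\lambda t=2c^2\min\{1,k\log n/n\}$. Design A with $k=\min\{s_\theta,s_\gamma,n\}$ gives $R_n\gtrsim\min\{r_\theta,r_\gamma\}$. Design B has $\theta_0=\gamma_0=0$, so with $k=\min\{s_\vartheta,n\}$ it gives $R_n\gtrsim r_\vartheta$. Each bound is trivial if the corresponding $k$ is zero. \qed

\end{document}
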